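# Sharp orders of approximation by step controls for the control-affine Mayer problem with state constraints and controls in a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost in a state constrained Mayer problem when measurable controls are replaced by step controls. The system is affine in the control, with $C^2$ data and bounded trajectories, and its vector fields need not commute. The state constraints may consist of finitely many equations, constraints of order at least two, and one- or two-sided bounds on one further scalar function.

When the control set is a convex polytope, every feasible control can be replaced by a step control with endpoint error and constraint violation $O(N^{-2})$ if $N$ steps are placed freely, and $O(h^{4/3})$ on any prescribed grid of mesh $h$. The constants are uniform in the bounds and locally uniform in the initial state. With this uniformity both exponents are optimal. If two scalar functions are bounded, the optimal order drops to one in both settings.

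For an arbitrary compact convex control set and one bounded function we still obtain orders larger than one. For calm problems with Lipschitz cost, the estimates pass to the optimal value.

## 1. Introduction

Let $U\subset\mathbb R^m$ be compact and convex, $K\subset\mathbb R^n$ be closed and $\varphi:\mathbb R^n\to\mathbb R$ be Lipschitz. We study the Mayer problem

$$\min\{\varphi(x(1)):\ x(\cdot)\text{ satisfies (2) and (3)},\ x(1)\in K\}\tag{1}$$

for the control system

$$\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad u(t)\in U,\quad x(0)=x_0,\tag{2}$$

under the state constraints

$$g_j(x(t))\in J_j\quad(1\le j\le k),\qquad \psi(x(t))\in Q(t),\qquad t\in[0,1].\tag{3}$$

The $g_j$ are scalar and the $J_j$ are closed intervals, possibly unbounded or reduced to a point. The sets $Q(t)$ are closed. The mapping $\psi$ is of order at least two, meaning that $\psi'f_i\equiv0$ for $1\le i\le m$.

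In computations one optimizes over step controls. We write $\mathcal U_N$ for the $U$-valued step controls with at most $N$ steps, and $\mathcal U_\pi$ for those which are constant on the cells of a given grid $\pi$ of mesh $h$. Averaging a control over the cells produces an error $O(h)$. The leading term of this error is a combination of the Lie brackets $[f_i,f_j]$. An adjoint state $p$ sees it through the skew-symmetric matrix

$$\Theta_{ij}=\langle p,[f_i,f_j](x)\rangle,\qquad 0\le i,j\le m.\tag{4}$$

This is the matrix of the Goh condition [2], bordered by the brackets with the drift. Frankowska and Tonon [1, Corollary 4.2] extended that condition to controls on the boundary of a polytope. Under their assumptions, the Goh matrix vanishes on the directions of the smallest face containing the optimal control. The underlying fact is that a nonzero Goh matrix lets one improve the cost by changing the order in which controls are used.

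We start from this fact, but use finite changes of order to simplify a control. The difficulty is that reordering a control moves the trajectory across the state constraints. In Section 3 we construct rearrangements which respect bounds on one scalar function. For a polytope $U$ they lead to the following worst case errors.

| Number of intervals $J_j$ not reduced to a point | $N$ free steps | Prescribed grid |
|---|---|---|
| one | $N^{-2}$ | $h^{4/3}$ |
| two or more | $N^{-1}$ | $h$ |

The upper bounds in the first line are Theorem 4.1, our main result. They require no commutativity, no constraint qualification and no regularity of the control being approximated. Theorem 6.2 shows that none of the four exponents can be improved uniformly in the bounds and the initial state. Theorem 5.1 gives exponents larger than one for every compact convex $U$, again with one bounded function.

Theorem 6.3 shows that order is lost even under an inward pointing condition. On uniform grids a half-space constraint allows order at most $3/2$. An orthant allows order at most one, even with free steps.

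First order estimates are classical, both without state constraints [3] and under inward pointing conditions [4]. For coercive problems see [5]. Veliov [6, 7] obtained higher orders for affine systems without state constraints, under structural hypotheses. Grüne and Kloeden [9] built higher order schemes from iterated integrals of the control. Krastanov and Veliov [8] treated two noncommuting fields by parametrizing these integrals. Bourdin and Trélat [10] proved convergence of nonlinear sampled-data problems and left running state constraints open. We know of no published estimate of order larger than one for noncommuting fields under a first order state inequality, without hypotheses on the optimal control.

Several of our tools are borrowed:

- Matching second order iterated integrals on short intervals is the principle of [8, 9].
- Merging two occurrences of the same velocity goes back to Stoll [11]. A similar argument appears in work of Haim-Kislev [12].
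- Errors on different intervals are balanced by a theorem of Bárány and Grinberg [13].
- The example giving $4/3$ imitates the scaling in Müller's model of periodic microstructure [14].

The additional ingredient is a transfer between turning points of the constrained function, contained in Lemma 3.1.

Section 2 collects the assumptions and three preliminary lemmas, and Section 3 introduces the rearrangements. Polytopes are treated in Section 4 and general convex sets in Section 5. Section 6 returns to the Mayer problem and proves the lower bounds.

## 2. Preliminaries and notations

Fix a compact set $X_0$ of initial states. We assume throughout:

(a) $f_0,\dots,f_m$, $g_1,\dots,g_k$ and $\psi$ are of class $C^2$ on $\mathbb R^n$;

(b) all solutions of (2) with $x_0\in X_0$ exist on $[0,1]$ and remain in a fixed ball;

(c) $\psi'f_i\equiv0$ for $1\le i\le m$.

By (b), we may multiply the $f_i$ by a cut-off function and suppose that they have compact support. Smooth dependence on time is covered by adding time to the state.

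The letter $C$ and the symbol $O(\cdot)$ denote bounds depending only on $U$, $X_0$ and the functions in (a). They never depend on the control, the grid, or the sets $J_j$, $Q(t)$, $K$. We use $[X,Y]=Y'X-X'Y$.

Given $x_0\in X_0$, let $x_u$ denote the trajectory of a measurable control $u$.

**Definition 2.1** The *defect* $D(u,v)$ of $v$ with respect to $u$ is the largest of the numbers

$$|x_v(1)-x_u(1)|,\qquad \max_t|\psi(x_v(t))-\psi(x_u(t))|,\qquad \max_{j,t}\operatorname{dist}\big(g_j(x_v(t)),\,g_j(x_u([0,1]))\big).$$

If $u$ is feasible for (1), then $v$ violates each constraint by at most $D(u,v)$, at every time. We also have $D(u,w)\le D(u,v)+D(v,w)$.

For $a\in\mathbb R^{1+m}$ put $F_a=\sum_{i=0}^m a_if_i$. To a control $u$ on $I=[t_0,t_0+\tau]$ we associate its *path* and its *area*:

$$\gamma_u(t)=\int_{t_0}^t(1,u),\qquad \mathbf A(u)=\Big(\int_I(\gamma_u^i\dot\gamma_u^j-\gamma_u^j\dot\gamma_u^i)\,dt\Big)_{0\le i<j\le m}.$$

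Thus $|\mathbf A(u)|\le C\tau^2$. Set $B(x)e=\frac12\sum_{i<j}e_{ij}[f_i,f_j](x)$. The mapping $B$ is Lipschitz. Let $\Phi_u(x)$ be the state reached at the end of $I$ when starting from $x$.

**Lemma 2.2** If $u$ and $v$ have the same integral on $I$, then

$$\Phi_v(y)-\Phi_u(x)=y-x+B(x)\big(\mathbf A(v)-\mathbf A(u)\big)+O(\tau|y-x|+\tau^3).\tag{5}$$

If $\chi$ is one of the $g_j$ or a component of $\psi$, and $x=x_u(t_0)$, then on $I$

$$\chi(x_u(t))=\chi(x)+\chi'(x)F_{\gamma_u(t)}(x)+O(\tau^2).\tag{6}$$

**Proof.** Write $\gamma=\gamma_u$. The trajectory starting at $x$ equals $x+F_{\gamma(t)}(x)+O(\tau^2)$, which gives (6). Substituting this into (2), we obtain

$$\Phi_u(x)=x+F_{\gamma(t_0+\tau)}(x)+\int_I F_{\dot\gamma}'(x)F_\gamma(x)\,dt+O(\tau^3).$$

The integrand equals $\frac12\frac d{dt}(F_\gamma'F_\gamma)(x)+\frac12[F_\gamma,F_{\dot\gamma}](x)$. The integral of the first term depends only on $\gamma(t_0+\tau)$. That of the second is $B(x)\mathbf A(u)$. Finally, $\Phi_v-\mathrm{id}$ is $C\tau$-Lipschitz. This proves (5). ∎

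For $\chi$ a component of $\psi$, the linear term in (6) is $(t-t_0)\chi'(x)f_0(x)$, which does not depend on the control.

**Lemma 2.3 (Averaging)** Let $v\in\mathcal U_\pi$ be obtained by averaging $u$ over each cell of $\pi$. Then $D(u,v)\le Ch$. If $u\in\mathcal U_N$, then also $D(u,v)\le CNh^2$.

**Proof.** By (5), a cell of length $\tau$ produces a local error $O(\tau^2)$. It produces none if $u$ is constant there. Gronwall's lemma shows that at the nodes $|x_v-x_u|\le C\varepsilon$, with $\varepsilon=h$ in the first case and $\varepsilon=Nh^2$ in the second.

On a cell, $g_j(x_v(\cdot))$ has bounded second derivative. It is therefore within $Ch^2$ of the affine interpolation of its nodal values. These values are within $C\varepsilon$ of the interval $g_j(x_u([0,1]))$. The estimate for $\psi$ follows from (6). ∎

**Lemma 2.4 (Bárány–Grinberg [13])** Let $S_1,\dots,S_q$ be subsets of $\{e\in\mathbb R^p:|e|\le R\}$, each containing $0$ in its convex hull. There exist $e_i\in S_i$ such that $|e_1+\dots+e_j|\le2pR$ for all $j$.

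**Proof.** Choose on each $S_i$ a finitely supported probability measure with mean zero. We introduce these measures one at a time, modifying them so that two properties hold at each stage: their means add up to zero, and at most $p$ of them are not Dirac masses.

If $p+1$ of them are not Dirac masses, take in each the difference of two points of its support. These differences are linearly dependent. Mass can therefore be shifted between the chosen points, without changing the sum of the means, until one mass vanishes. Finitely many repetitions restore the second property.

Supports only shrink in this process. Choose $e_i$ in the final supports. At stage $j$, the vector $e_i$ is the mean of the $i$-th measure for all but $p$ indices $i\le j$. For the remaining indices it differs from that mean by at most $2R$. ∎

## 3. Rearrangements respecting a state constraint

Fix a convex set $U'\subset U$, a linear form $s$ on $\mathbb R^{1+m}$, and a skew-symmetric bilinear form $\Theta$ with $|\Theta(a,b)|\le|a||b|$. The form $s$ will be the linearization of the constrained function. All constants below are independent of $U'$, $s$ and $\Theta$.

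A *word* is a finite sequence $W=(p_1,p_2,\dots)$ of *entries* $p_i=t_ia_i$, with *durations* $t_i>0$ and *letters* $a_i\in\{1\}\times U'$. It represents a step control whose path $\gamma_W$ is the polygonal line with edges $p_i$. Put

$$A(W)=\sum_{i<j}\Theta(p_i,p_j)=\int\Theta(\gamma_W,\dot\gamma_W)\,dt.$$

This is a linear function of the area $\mathbf A(W)$, and every linear function of the area with norm at most one arises in this way. For the matrix (4), $A(W)$ is $2\langle p,B(x)\mathbf A(W)\rangle$.

We call $W'$ a *rearrangement* of $W$ if its entries have the same sum and the range of $s\circ\gamma_{W'}$ is contained in the range of $s\circ\gamma_W$. In particular the total duration is preserved. This relation is transitive.

An entry $p$ is *rising*, *falling* or *level* according as $s(p)>0$, $s(p)<0$ or $s(p)=0$. A *run* is a maximal block of consecutive entries that are all rising or all falling. A *peak* is a rising entry immediately followed by a falling one, and a *valley* is the reverse. Both are called *turns*.

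Write a turn as $(\alpha a,\beta b)$ with $\alpha,\beta>0$ and $|s(a)|=|s(b)|=1$. Then

$$a+b=\kappa c,\qquad \kappa>0,\quad c\in\{1\}\times U',\quad s(c)=0.$$

We call $c$ the *letter* of the turn and $\kappa\min(\alpha,\beta)$ its *size*. The size is at most the total duration of the two entries. We set $\theta=\Theta(a,b)$. The *size* of a single entry is its duration.

The *weight* of a word is the number of its level entries plus $m+2$ times the number of its other entries.

To *cut* a turn is to replace it by

$$(\alpha-\delta)a,\quad \delta(a+b),\quad(\beta-\delta)b,\qquad \delta=\min(\alpha,\beta),$$

discarding zero entries. This gives a rearrangement of smaller weight and changes $A$ by $-\delta^2\theta$. A turn with $\theta<0$ can therefore be cut without decreasing $A$. The next lemma handles the other turns, together with the entries.

**Lemma 3.1 (Transfer)** Consider at most $m+2$ distinct *sites* of a word $W$, all of one of the following kinds:

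1. level entries;
2. entries of one run;
3. peaks with $\theta\ge0$;
4. valleys with $\theta\ge0$.

Suppose that their letters $c_i$ are linearly dependent and at mutual distances at most $\rho$, and that their sizes $t_i$ are at most $\lambda$. Then $W$ has a rearrangement $W'$ of smaller weight with

$$A(W')\ge A(W)-C\rho\lambda^2.$$

Its letters are letters of $W$ or letters of the chosen turns.

**Proof.** Number the sites in their order in $W$. They have no entries in common. Let $P$ be the sum of all entries. Let $\gamma_i$ be the point of the path at the end of the $i$-th site if it is an entry, and between its two entries if it is a turn.

The formula defining $A$ makes sense for any sequence of vectors. If we insert the vectors $\sigma_ic_i$, $\sigma_i\in\mathbb R$, at the points $\gamma_i$, then $A$ changes by

$$\sum_i\sigma_i\,\Theta(2\gamma_i-P,c_i)+\sum_{i<j}\sigma_i\sigma_j\,\Theta(c_i,c_j).\tag{7}$$

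Choose $\sigma\ne0$ with $\sum\sigma_ic_i=0$. Changing its sign if necessary, we may assume that the first sum in (7) is nonnegative. The letters have first coordinate $1$, so $\sum\sigma_i=0$. We can thus multiply $\sigma$ by a positive number so that $\sigma_i\ge-t_i$ for all $i$, with equality for at least one $i$. Then $\sum|\sigma_i|\le2(m+2)\lambda$. Since $|\Theta(c_i,c_j)|=|\Theta(c_i,c_j-c_i)|\le C\rho$, the quantity (7) is at least $-C\rho\lambda^2$.

We now convert the resulting sequence into a word.

- At an entry $t_ic_i$, combine it with the inserted vector into $(t_i+\sigma_i)c_i$. This does not change $A$.
- At a turn with $\sigma_i\ge0$, keep the inserted vector as a level entry.
- At a turn with $\sigma_i<0$, we have $\sigma_ic_i=-\delta(a+b)$ with $0<\delta\le\min(\alpha,\beta)$. Replace the three vectors $\alpha a,\,-\delta(a+b),\,\beta b$ by $(\alpha-\delta)a,\,(\beta-\delta)b$. The sum is unchanged, and $A$ changes by
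$$\theta(\alpha-\delta)(\beta-\delta)-\theta(\alpha\beta-\alpha\delta-\beta\delta)=\theta\delta^2\ge0.$$

After discarding zero entries we have a word $W'$ with sum $P$ satisfying the required inequality.

The range of $s$ along the path has not grown. In case 1 only the durations of level entries have changed. In case 2 the run keeps its sum and $s$ remains monotone along it. In cases 3 and 4 we have inserted level entries, lowered peaks or raised valleys, while the values of $s$ elsewhere are unchanged.

In cases 1 and 2 an entry disappears and none is created. In cases 3 and 4 a rising or falling entry disappears and at most $m+1$ level entries are created. Hence the weight decreases. ∎

## 4. Approximation on convex polytopes

**Theorem 4.1** Let $U$ be a compact convex polytope and assume (a)–(c). Let $x_0\in X_0$, and let $u$ be a measurable control such that $g_2,\dots,g_k$ are constant along $x_u$. Then:

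(i) for every $N\ge1$ there is $v\in\mathcal U_N$ with $D(u,v)\le CN^{-2}$;

(ii) for every grid $\pi$ of mesh $h$ there is $v\in\mathcal U_\pi$ with $D(u,v)\le Ch^{4/3}$.

The proof uses the following consequence of Section 3.

**Lemma 4.2** Let $U'$ be a polytope with $r$ vertices. Every word $W$ whose letters are vertices of $\{1\}\times U'$ has a rearrangement $W'$ with at most $3r^3$ entries and $A(W')\ge A(W)$.

**Proof.** As long as possible, either cut a turn with $\theta<0$, or apply Lemma 3.1 to two sites of the same kind having the same letter. In the latter case $\rho=0$. Hence $A$ never decreases, and the process stops because the weight decreases.

Let $r_+$, $r_-$, $r_0$ be the numbers of rising, falling and level vertices. Rising and falling letters remain vertices throughout. Thus there are at most $r_+r_-$ possible letters of turns and at most $r_0+r_+r_-$ possible level letters.

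The final word therefore has at most $r_+r_-$ peaks, at most $r_+r_-$ valleys and at most $r_0+r_+r_-\le r^2$ level entries. Consecutive runs are separated by a turn or a level entry. So there are at most $1+r_0+3r_+r_-\le1+r^2$ runs, each with at most $r$ entries. The total is at most $r^2+r(1+r^2)\le3r^3$. ∎

**Proof of Theorem 4.1.** Fix an integer $q\ge1$. Put $\tau=1/q$, $I_i=[i\tau,(i+1)\tau]$ and $\xi_i=x_u(i\tau)$. Define the linear forms

$$s_{ij}(a)=g_j'(\xi_i)F_a(\xi_i).$$

*Step 1. Reduction to words.* For $j\ge2$ the derivative of $g_j(x_u(\cdot))$ vanishes. Hence, for a suitable constant $C_0$, the values of $u$ on $I_i$ belong almost everywhere to

$$U_i=\{w\in U:\ |s_{ij}(1,w)|\le C_0\tau\ \text{ for }2\le j\le k\}.$$

This polytope is defined by a bounded number of inequalities. It thus has at most $r$ vertices, with $r$ depending only on $U$ and $k$.

Subdivide $I_i$ finely, and write the mean of $u$ on each subinterval as a convex combination of vertices of $U_i$. Using these vertices in succession gives a word $W_i$ whose path has the same endpoint as that of $u|_{I_i}$ and stays within $\tau^2$ of it. An integration by parts gives

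$$|\mathbf A(W_i)-\mathbf A(u|_{I_i})|\le C\tau^3.$$

*Step 2. Choice of the rearrangements.* Apply Section 3 with $U'=U_i$ and $s=s_{i1}$. Let $M=3r^3$, and let $S_i$ be the set of vectors $\mathbf A(W')-\mathbf A(u|_{I_i})$, where $W'$ ranges over the rearrangements of $W_i$ with at most $M$ entries. These vectors have norm at most $C\tau^2$. By Lemma 4.2,

$$\sup_{e\in S_i}\langle\omega,e\rangle\ge-C\tau^3\qquad\text{for every unit vector }\omega.\tag{8}$$

By separation, the convex hull of $S_i$ contains a point $\bar e_i$ with $|\bar e_i|\le C\tau^3$. Lemma 2.4, applied to the sets $S_i-\bar e_i$, provides $e_i\in S_i$ such that

$$E_i:=\sum_{l<i}e_l=O(\tau^2),\qquad 0\le i\le q.$$

Concatenating the corresponding words gives a control $v\in\mathcal U_{Mq}$.

*Step 3. The error at the times $i\tau$.* Put $z_i=x_v(i\tau)-\xi_i-B(\xi_i)E_i$. By (5),

$$z_{i+1}-z_i=\big(B(\xi_i)-B(\xi_{i+1})\big)E_{i+1}+O\big(\tau|x_v(i\tau)-\xi_i|+\tau^3\big)=O(\tau|z_i|+\tau^3).$$

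Since $z_0=0$, Gronwall's lemma yields

$$|x_v(i\tau)-\xi_i|\le C\tau^2,\qquad 0\le i\le q.\tag{9}$$

*Step 4. The constraints.* By (6) and (9), for $t\in I_i$,

$$g_j(x_v(t))=g_j(\xi_i)+s_{ij}(\gamma_v(t))+O(\tau^2),$$

where paths start at time $i\tau$. The same formula holds for $u$.

For $j\ge2$ we have $|s_{ij}(\gamma_v(t))|\le C_0\tau^2$, because $v$ takes its values in $U_i$.

For $j=1$, the definition of a rearrangement provides $t'\in I_i$ with

$$s_{i1}(\gamma_v(t))=s_{i1}(\gamma_{W_i}(t'))=s_{i1}(\gamma_u(t'))+O(\tau^2).$$

Hence $g_1(x_v(t))=g_1(x_u(t'))+O(\tau^2)$.

Finally, (c), (6) and (9) give $\psi(x_v(t))=\psi(x_u(t))+O(\tau^2)$. We have shown that

$$v\in\mathcal U_{Mq},\qquad D(u,v)\le Cq^{-2}.\tag{10}$$

Taking $q=\lfloor N/M\rfloor$ proves (i) for $N\ge M$. Smaller $N$ are covered by enlarging $C$.

To prove (ii), average $v$ over the cells of $\pi$. By Lemma 2.3, the defect of the result with respect to $u$ is at most $C(q^{-2}+qh^2)$. It remains to take $q=\lceil h^{-2/3}\rceil$. ∎

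## 5. Approximation for general convex control constraints

When $U$ is curved, a long word need not repeat a letter. It does contain nearly equal letters, and this is enough to improve on order one.

**Theorem 5.1** Let $U$ be any compact convex set, keep the other hypotheses of Theorem 4.1, and put $\nu=1/(2m^2+2m+1)$. Then (i) and (ii) hold with the respective bounds

$$CN^{-2/(2-\nu)}\qquad\text{and}\qquad Ch^{4/(4-\nu)}.$$

**Lemma 5.2** Put $\zeta=1/(2m(m+1))$. There is $M_0$, depending only on $U$, such that for every $M\ge M_0$, every word $W$ of duration $\tau$ has a rearrangement $W'$ with at most $M$ entries and

$$A(W')\ge A(W)-C\tau^2M^{-1-\zeta}.$$

**Proof.** By homogeneity assume $\tau=1$.

Suppose that we have $T$ sites of one of the four kinds, with mean size at most $\lambda$, and that $T$ is large. At least $T/2$ of them have size at most $2\lambda$. Cover $U$ by at most $T/(2m+4)$ cubes of side $CT^{-1/m}$. One cube contains the letters of $m+2$ of these sites, and these letters are linearly dependent. By Lemma 3.1 we can lower the weight while decreasing $A$ by at most

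$$C\lambda^2T^{-1/m}.\tag{11}$$

Now let the word have $\ell$ entries, with $\ell$ large. We claim that the weight can be lowered at a loss of at most $C\ell^{-2-\zeta}$. If some turn has $\theta<0$, cut it. Otherwise put $T=\ell^{(2m+1)/(2m+2)}$ and distinguish two cases.

Suppose first that there are at least $T$ level entries, or at least $T$ peaks, or at least $T$ valleys. Their sizes add up to at most $1$. By (11), the loss is at most $CT^{-2-1/m}=C\ell^{-2-\zeta}$.

Otherwise there are at most $4T$ runs, containing together at least $\ell/2$ entries. The runs with fewer than $\ell/(16T)$ entries contain together at most $\ell/4$ entries. The remaining runs therefore contain at least $\ell/4$, and one of them has mean duration at most $4/\ell$. Applying (11) to this run gives a loss of at most $C\ell^{-2}(T/\ell)^{1/m}=C\ell^{-2-\zeta}$. This proves the claim.

Repeat until at most $M$ entries remain. The weight $w$ satisfies $\ell\le w\le(m+2)\ell$ and decreases strictly. The total loss is thus at most $C\sum_{w>M}w^{-2-\zeta}\le CM^{-1-\zeta}$. ∎

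**Proof of Theorem 5.1.** Follow the proof of Theorem 4.1. In Step 1, use the means of $u$ themselves as letters. In Step 2, take $M=M_0+\lceil q^{1/(1+\zeta)}\rceil$, so that Lemma 5.2 gives (8). Steps 3 and 4 are unchanged and their constants do not involve $M$.

Since $1/(1+\zeta)=1-\nu$, (10) provides a control with at most $Cq^{2-\nu}$ steps and defect at most $Cq^{-2}$. This is the first bound. After averaging over $\pi$, the defect is at most $C(q^{-2}+q^{2-\nu}h^2)$. Taking $q=\lceil h^{-2/(4-\nu)}\rceil$ gives the second. ∎

## 6. Mayer's problem: optimal values and lower bounds

Let $V(\varepsilon)$ be the value of (1) when each constraint may be violated by at most $\varepsilon$. Let $V_N(\varepsilon)$ and $V_\pi(\varepsilon)$ be the corresponding values over $\mathcal U_N$ and $\mathcal U_\pi$.

We call (1) *calm* if $V(\varepsilon)\ge V(0)-L_1\varepsilon$ for some $L_1$ and all $\varepsilon\ge0$. This is a global counterpart, including state constraints, of the notion used in [1, Definition 6.3].

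**Corollary 6.1** Assume (a)–(c). Let $U$ be a compact convex polytope, $\varphi$ be $L$-Lipschitz and $J_2,\dots,J_k$ be single points. If (1) is feasible and calm, then, with $\varepsilon_N=CN^{-2}$ and $\varepsilon_\pi=Ch^{4/3}$,

$$|V_N(\varepsilon_N)-V(0)|\le\max(L,L_1)\,\varepsilon_N,\qquad |V_\pi(\varepsilon_\pi)-V(0)|\le\max(L,L_1)\,\varepsilon_\pi.$$

For a general compact convex $U$ the same holds with the exponents of Theorem 5.1.

**Proof.** Applying the approximation theorem to feasible controls gives $V(\varepsilon_N)\le V_N(\varepsilon_N)\le V(0)+L\varepsilon_N$, and likewise for $\pi$. Calmness bounds the left side from below. ∎

The relaxation can often be avoided. Suppose that the only constraint is $g_1(x(t))\in J_1$, and that shrinking $J_1$ by a small $\varepsilon$ raises the value by $O(\varepsilon)$. This is the type of estimate supplied by inward pointing conditions, see [15]. Applying Theorem 4.1 to the tightened problem then gives $V_N(0)-V(0)=O(N^{-2})$ and $V_\pi(0)-V(0)=O(h^{4/3})$.

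We turn to the lower bounds. In each example below the system is fixed, the data are polynomial, $U$ is a polytope and $\psi$ is absent. The grid $\pi$ is uniform with $h=1/N$, and $N$ is large. The initial state, which stays in a compact set, and the control $u$ may depend on $N$. The letter $c$ denotes positive constants independent of $N$.

**Theorem 6.2** Each of the following occurs for some system:

(i) $k=1$, and there is $u$ with $D(u,v)\ge cN^{-2}$ for all $v\in\mathcal U_N$;

(ii) $k=1$, and there is $u$ with $D(u,v)\ge ch^{4/3}$ for all $v\in\mathcal U_\pi$;

(iii) $k=2$, and there is $u$ with $D(u,v)\ge cN^{-1}$ for all $v\in\mathcal U_N$, and hence for all $v\in\mathcal U_\pi$.

**Proof.** In each case write $\varepsilon=D(u,v)$.

(i) Take $U=[-1,1]$, $x_0=0$, $g_1=x_2-x_1^2/2$ and

$$\dot x_1=1,\qquad\dot x_2=u,\qquad\dot x_3=g_1(x).$$

The control $u(t)=t$ gives $g_1\equiv0$ and $x_3(1)=0$. Along $x_v$, the function $g_1+\varepsilon$ is nonnegative and has second derivative $-1$ on each step. Its integral over a step of length $\ell$ is therefore at least $\ell^3/12$. Summing over the steps gives $2\varepsilon\ge x_3(1)+\varepsilon\ge1/(12N^2)$.

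(ii) Take $U=[-1,1]^2$, $x_0=0$, $g_1=x_1$ and

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2^2-x_1u_2.$$

Put $y=h/12^3$ and $q=\lceil y^{-2/3}\rceil$, and divide $[0,1]$ into $q$ equal intervals. On the $i$-th interval $I$ define $u$ by

$$u_2=(-1)^i,\qquad x_1(t)=(-1)^i\min\{y,\operatorname{dist}(t,\partial I)\}.$$

Then $x_1$ has range $[-y,y]$, and

$$x_3(1)+y=qy^2+\frac1{3q^2}\le3y^{4/3}.\tag{12}$$

Let $v\in\mathcal U_\pi$. We may assume $\varepsilon\le h$. Put $Y=y+\varepsilon$, so that $h^2\le Y\le2h$. Along $x_v$ we have $|x_1|\le Y$ and

$$x_3(1)+Y=\int_0^1\big(x_2^2+(Y-x_1v_2)\big)\,dt,\tag{13}$$

where both terms of the integrand are nonnegative.

Call a cell *good* if the mean of $x_1v_2$ over it is at least $3Y/4$. Any other cell contributes at least $Yh/4$ to (13). On a good cell $|v_2|\ge3/4$. Moreover $x_1$ is affine there and bounded by $Y$, so it has the sign of $v_2$ at both ends of the cell. Hence $v_2$ has the same sign on adjacent good cells.

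Group the cells into blocks of a common length $\ell\in[2(Yh)^{1/3},3(Yh)^{1/3}]$. This is possible since $(Yh)^{1/3}\ge h$. On a block of good cells, $x_2$ is monotone with speed at least $3/4$, and so

$$\int x_2^2\,dt\ge\frac9{16}\cdot\frac{\ell^3}{12}\ge\frac{Yh}4.$$

Thus every complete block contributes at least $Yh/4$. There are at least $1/(2\ell)$ of them, so

$$x_3(1)+Y\ge\frac{(Yh)^{2/3}}{24}\ge6y^{4/3}.$$

Comparison with (12) gives $2\varepsilon\ge3y^{4/3}$.

(iii) Take $U=\{u\in[-1,1]^3:u_1+u_2+u_3\ge0\}$, $g_1=x_1$, $g_2=x_2$ and

$$\dot x_i=u_i\quad(1\le i\le3),\qquad\dot x_4=x_1u_2.\tag{14}$$

Put $y=1/(48N)$ and $x_0=(y,0,0,0)$. Let $u$ take the values $(-1,1,0)$, $(0,-1,1)$, $(1,0,-1)$ cyclically, each for time $y$. Then $x_1$ and $x_2$ have range $[0,y]$, and $x_4(1)=y/6$.

If $\varepsilon\le y/2$, each step of $v$ changes $x_4$ by at most $(y+\varepsilon)(y+2\varepsilon)\le3y^2$. Hence $x_4(1)\le3Ny^2=y/16$ along $x_v$. In all cases $\varepsilon\ge y/10$. ∎

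In (ii) and (iii) the constrained functions stay in intervals of width proportional to $h$. The last theorem shows that order is also lost for a fixed constraint set, with a control pointing uniformly into it.

**Theorem 6.3** There are problems (1) with free endpoint, linear cost and an inward pointing control such that, for suitable initial states in a compact set:

(i) the state constraint is one linear inequality and $V_\pi(0)-V(0)\ge ch^{3/2}$;

(ii) the state constraint is $x_1,x_2,x_3\ge0$ and $V_N(0)-V(0)\ge cN^{-1}$.

**Proof.** We begin with (ii). Use (14), with the same $x_0$ and with $\varphi=2(x_1+x_2+x_3)-x_4$. The control $(1,1,1)$ points inward. The cyclic control above is feasible, so $V(0)\le2y-y/6$.

For a feasible $v\in\mathcal U_N$, put $Y=(x_1+x_2+x_3)(1)$. This sum is nondecreasing in time, so $Y\ge y$ and $0\le x_i(t)\le Y$ for $i\le3$. Hence $x_4(1)\le\min(Y,NY^2)$. If $Y\ge2y$, the cost is at least $2y$. Otherwise it is at least $2y-4Ny^2=2y-y/12$. The gap is thus at least $y/12$.

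For (i), take the state $(d,w,z,\eta)$, the control $(b,u)\in[0,1]\times[-1,1]$, and

$$\dot d=b-\eta,\qquad\dot w=u,\qquad\dot z=w^2+(\tfrac14-u)d,\qquad\dot\eta=0.$$

The constraint is $d\ge0$, the cost is $\mathcal J=z(1)+2d(1)$, and the initial state is $(0,0,0,\eta)$ with $0\le\eta\le1/2$. The control $b=1$ points inward. We take $\eta=1/\lceil\Lambda h^{-1/2}\rceil$, where the constant $\Lambda$ is fixed below.

Consider the $\eta$-periodic control with $b=1$ for time $\eta^2$ and then $b=0$, and with $u=1$ on the first half of the period and $u=-1$ on the second. It is feasible and has cost $\eta^2(\frac1{12}+\frac18-\frac14+o(1))$. Hence $V(0)\le-\eta^2/25$ for small $h$.

Suppose that a control in $\mathcal U_\pi$ satisfies $d\ge-\varepsilon$ and $\mathcal J\le V(0)+3\varepsilon$, where $0\le\varepsilon\le h^{3/2}$. We show that $\varepsilon\ge ch^{3/2}$. This proves (i), and shows that a small relaxation of the constraint does not help.

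Replace $d$ by $d+\varepsilon$. Now $d\ge0$, $d(0)=\varepsilon$ and $\mathcal J\le V(0)+7\varepsilon\le-\eta^2/30$.

*The function $d$ must oscillate.* Put $S=\int d$ and $P=\int w^2$. Let $n(y)$ be the number of components of $\{d>y\}$ not containing $t=1$. For almost every $y$ this is the number of downward crossings of the level $y$. Since $\dot d\ge-\eta$,

$$\int_0^\infty n(y)\,dy\le\eta,\qquad\int_0^\infty y\,n(y)\,dy\le\eta S.$$

On any interval $I$ we have $|\int_Iu|^3\le12\int_Iw^2|\dot w|\le12\int_Iw^2$. Integrating over the levels and using Hölder's inequality gives

$$\int ud\,dt\le d(1)+(12P)^{1/3}\int_0^\infty n(y)^{2/3}dy.$$

Split the last integral at $Y>0$ and apply Hölder's inequality to both parts. We obtain

$$\frac{\eta^2}{30}+P+\frac S4+d(1)\le(12P)^{1/3}\Big[Y^{1/3}\Big(\int_0^Yn\Big)^{2/3}+(\eta S)^{2/3}Y^{-1/3}\Big].\tag{15}$$

We have $S>0$ because $\mathcal J<0$. For $Y=S$ the right side is at most $2(12\eta^2PS)^{1/3}$, whence $P+S/4+d(1)\le96\eta^2$.

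Next take $Y=\Gamma\eta^2$. If the absolute constant $\Gamma$ is large, the second term on the right of (15) contributes at most $\eta^2/60$. Therefore $\int_0^Yn\ge c_1\eta$ for an absolute constant $c_1>0$. The total ascent of $\min(d,Y)$ is then at least $c_1\eta-\varepsilon$.

Since $\int b\le\eta+d(1)\le2\eta$, at most $4\eta/h$ cells have $b>1/2$. They account for at most $4\eta Y/h\le4\Gamma\eta/\Lambda^2$ of this ascent. Fix $\Lambda$ so that this is at most $c_1\eta/4$. For small $h$ we conclude that

$$\sum_{\text{cells with }\eta<b\le1/2}(b-\eta)h\ge c_1\eta/2.\tag{16}$$

*Each cell in (16) can be improved.* Put $\beta=b-\eta$ and let $\sigma=\pm1$. Add $\sigma\beta$ to $b$ on the first half of the cell and subtract it on the second half. The new values lie in $[\eta,1]$, so $d$ remains nondecreasing on the cell and keeps its end values. In local time, $d$ changes by $\sigma\beta\min(t,h-t)$.

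If $|u|>1/2$, then $|\frac14-u|\ge\frac14$. One choice of $\sigma$ lowers the cost by at least $\beta h^2/16$.

If $|u|\le1/2$, also add $\sigma/2$ to $u$ on the middle half of the cell and subtract it on the two outer quarters. This keeps the end values of $w$ and changes $w$ by at most $h/8$. The change of cost consists of a term odd in $\sigma$, the product term $-\beta h^2/16$, and a term at most $h^3/64$. Choose $\sigma$ so that the odd term is nonpositive.

Finally replace $d(t)$ by $\min\{d(t),(1-\eta)t\}$. This gives a feasible trajectory starting from $d=0$. It changes $d$ by at most $\varepsilon$, and hence the cost by at most $4\varepsilon$. By (16),

$$V(0)\le V(0)+11\varepsilon-\frac{c_1\eta h}{32}+\frac{h^2}{64}.$$

Since $\eta$ is of order $h^{1/2}$, it follows that $\varepsilon\ge ch^{3/2}$. ∎

## 7. Conclusions and future works

For affine systems with controls in a polytope, we have determined the worst case accuracy of step controls under interval constraints on scalar functions of the state. With one bounded function it is $N^{-2}$ for free steps and $h^{4/3}$ on a prescribed grid. State equations and constraints of higher order do not worsen these rates. With two bounded functions, averaging already has the best possible order.

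Several questions remain open. The example proving optimality of $4/3$ uses two-sided bounds whose width tends to zero. For a single one-sided bound our results are sharp for free steps, but on prescribed grids they only place the optimal exponent between $4/3$ and $3/2$. For exactly two one-sided bounds we do not know whether order one can be improved. Finally, we do not expect the exponents of Theorem 5.1 to be optimal.
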